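# The Price of Minimal Change in Iterated Preference Revision

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an agent whose ranking of $n$ items is corrected one pair at a time, with every correction taken from a fixed target ranking. The agent revises deterministically and remembers only its current ranking. We ask how many corrections it needs, in the worst case, if each revision must be minimal.

For the operators of Haret and Wallner that are guided by a strict ranking of the direct comparisons, the optimum is $2^{(1-o(1))n}$. Thus no choice of ranking improves the exponential rate of their lexicographic operator. Ranking all comparisons, an extension they propose, does much better: we construct such an operator that needs $n^{(1/2+o(1))\log_2 n}$ corrections. This is optimal, including the constant $1/2$, among operators that reverse the fewest comparisons, and among neutral operators that reverse an inclusion-minimal set of comparisons. The lower bounds rest on structure that convergence alone forces on an operator.

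## 1 Introduction

An agent that acts for a person has to acquire that person's preferences, and it will usually do so by being corrected. It proposes a ranking, is told that two items are in the wrong order, and adjusts. Minimal change requires each adjustment to disturb the ranking as little as possible. We also expect a sequence of honest corrections to end at the right ranking, and to do so reasonably soon.

Haret and Wallner (2021) model a single adjustment in the tradition of Alchourrón, Gärdenfors and Makinson (1985). Their agent ranks the *direct comparisons* of its preference, those between neighboring items, and resolves a conflict by giving up the least valued ones. Learning a person's preferences in steps is among their motivations, but they leave iteration open. They also propose, as future work, ranking all comparisons. We determine how well their operators can perform under iteration, and show that the proposed extension makes a large difference.

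The difficulty is that a revision may undo an earlier correction.

**Example 1.** We write rankings as words, best item first. The target is $1234$, and the agent holds $3142$. Suppose it always values the middle one of its three direct comparisons least. Told that $2$ is better than $3$, it keeps $(3,1)$ and $(4,2)$, gives up $(1,4)$, and obtains $4231$. Told next that $1$ is better than $4$, it gives up $(2,3)$ and returns to $3142$. Both corrections are true and both revisions are minimal, yet the exchange can go on forever.

Other rankings of the direct comparisons avoid such loops. We will see that all of them then admit exponentially long exchanges.

**Contributions.** We study deterministic operators whose only inputs are the current ranking and one correction. The table gives the least possible worst-case number of corrections in each class. Logarithms are to base $2$.

| Class of operators | Lower bound | Upper bound |
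|---|---|---|
| Guided by a strict ranking of direct comparisons | $2^{n-O(\sqrt n\log n)}$ | $2^n-n-1$ |
| Reversing the fewest comparisons | $n^{\frac12\log n-O(\log\log n)}$ | $n^{\frac12\log n+O(1)}$ |
| Neutral, and reversing an inclusion-minimal set | $n^{\frac12\log n-O(\log\log n)}$ | $n^{\frac12\log n+O(1)}$ |

In the first two rows the operator may depend arbitrarily on the current ranking, including the names of the items. A *neutral* operator ignores these names. The lower bounds hold even when the target is uniformly random and the agent starts with just one item out of place. The upper bound in the last two rows comes from a single operator, guided by a ranking of all comparisons. We also characterize the neutral minimal operators that always converge.

By contrast, $\binom n2$ corrections suffice if minimality is dropped. They also suffice in expectation if a minimal agent may toss coins.

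**Related work.** Haret and Wallner (2021; 2022) give postulates for a single revision. The later paper also treats distance-based operators and operators whose input and output formats agree. We use the revision procedure of the earlier paper, but none of its postulates or theorems. Judging a revision policy by whether it reaches the truth is an idea from the learning-theoretic study of belief revision (Kelly 1999; Baltag, Gierasimczuk and Smets 2019).

The same feedback is studied for learners that may store all corrections and change their ranking freely. There $O(n\log n)$ truthful corrections suffice (see Alon, Moran and Moran 2026), and $\Omega(n\log n)$ are necessary (Emamjomeh-Zadeh and Kempe 2017). We know of no earlier superpolynomial lower bound for the classes above.

The closest combinatorial work is that of Elizalde and Winkler (2009). They show that repeatedly moving an item to its true position ends within $2^{n-1}-1$ steps, and that this is tight. Our starting positions are those of their slow example, and Proposition 2 uses binary weights in the same spirit as their proof. They analyze one rule that knows the target, whereas our lower bounds range over classes of rules that do not.

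**Outline.** Section 2 fixes notation, and Section 3 describes minimal revisions. Section 4 derives consequences of convergence, which lead to the characterization in Section 5 and the lower bounds in Section 6. Section 7 presents operators matching these bounds, and Section 8 concludes.

## 2 Preliminaries

Let $V$ be a set of $n\ge2$ items. A *chain* is a strict linear order on all of $V$, written $\pi=\pi_1\cdots\pi_n$. Its *comparisons* are the pairs $(\pi_i,\pi_j)$ with $i<j$, and they are *direct* if $j=i+1$. A *shift* of a word $XY$ is the word $YX$.

A *window* is an interval $[i,j]$ of positions with $i<j$. *Gap* $g$ lies between positions $g$ and $g+1$, so the gaps of $[i,j]$ are $i,\dots,j-1$. The *correction on $[i,j]$ at $\pi$* is the pair $(\pi_j,\pi_i)$.

An *operator* $\triangleright$ maps each chain $\pi$ and each correction $c$ at $\pi$ to a chain $\pi\triangleright c$ containing $c$. It is *neutral* if it commutes with renaming the items. Equivalently, the way it rearranges positions depends only on the window.

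A *run* is a sequence of chains, each obtained from the previous one by revising with a correction. Its length is the number of corrections. It is *truthful* for a target chain $\tau$ if all its corrections belong to $\tau$. The only chain that admits no truthful correction is $\tau$ itself.

We write $T(\triangleright)$ for the supremum of the lengths of truthful runs, over all targets and initial chains. The operator is *convergent* if $T(\triangleright)$ is finite. Every acyclic relation extends to a chain, so an operator is convergent exactly when no run of positive length returns to its start using an acyclic set of corrections.

## 3 Minimal Methods for Revising Chains

An operator is *minimal* if the set of comparisons it reverses is always inclusion-minimal, among chains containing the correction. It is a *Kendall operator* if this set always has the least possible size.

**Proposition 1.** *Let $\pi=P\,bMa\,S$, with correction $(a,b)$. The inclusion-minimal results are exactly the chains*
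$$P\,M_1\,ab\,M_2\,S,\tag{1}$$
*where $M_1,M_2$ are complementary subsequences of $M$. Such a result reverses the fewest comparisons if and only if $M=M_1M_2$.*

*Proof.* Take any chain containing $(a,b)$, and let $M_1$ consist of the items of $M$ that it puts before $a$. This chain reverses $(b,a)$, every $(b,x)$ with $x\in M_1$, every $(y,a)$ with $y\in M_2$, and every $(y,x)\in\pi$ with $y\in M_2$ and $x\in M_1$. These are exactly the comparisons reversed by (1).

Different choices of $M_1$ give incomparable sets, since for each $x\in M$ exactly one of $(b,x)$ and $(x,a)$ is reversed. The size is at least $|M|+1$, with equality exactly when $M=M_1M_2$. ∎

The operator *promotes* if $M_1$ is empty, giving $abM$. It *demotes* if $M_2$ is empty, giving $Mab$. A Kendall operator puts $a$ and $b$ in some positions $g$ and $g+1$, and keeps the other items in their order. We then say that it *meets at gap $g$*. On $[i,j]$, promotion meets at $i$ and demotion at $j-1$.

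**Ranking direct comparisons.** In the decisive version of their model, Haret and Wallner assign to each chain $\pi$ a linear order on its direct comparisons. To revise by $c$, they start from $c$ and the comparisons of $\pi$ that lie on no cycle of $\pi\cup\{c\}$. They then consider the remaining direct comparisons from best to worst, add each one that creates no cycle, and close under transitivity.

For $\pi=P\,bMa\,S$ and $c=(a,b)$, this keeps every comparison involving an item of $P$ or $S$. It also keeps every direct comparison in $bMa$ except the worst. The result is a chain, obtained by replacing $bMa$ with a different shift of it. This is (1) with $M=M_2M_1$. Hence these operators can be iterated on single corrections.

We call any operator that always shifts the window in this way a *rotation operator*. Our lower bound will cover all of them, whether or not they come from a ranking.

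Here we read the cycle-free part as Haret and Wallner do in their text and their Example 3. Their displayed formula can also be read as retaining only direct comparisons. On that reading, the chain above is the unique completion of their output that preserves all comparisons lying on no cycle.

**Ranking all comparisons.** Suppose instead that all comparisons of $\pi$ are linearly ordered and added to $c$ greedily, as in ranked pairs (Tideman 1987). The reverse of each rejected comparison is implied by those accepted, so the result is a chain. The accepted set is maximal, so the operator is minimal. It is neutral if the ranking depends only on positions.

**Three tools.** We use the following facts about minimal operators throughout.

- *Swaps.* On a window of length two, the two items are exchanged. So an item can be moved truthfully up past worse items, or down past better ones.
- *Restriction.* Freezing the items outside a window in their positions gives an operator on the remaining items. It inherits convergence, and being a Kendall or rotation operator. It may depend on the frozen items and their arrangement.
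- *Mirror symmetry.* Reversing all words, including the target, preserves these properties and exchanges promotion with demotion.

## 4 Convergence

Convergence ties together the choices an operator makes at different chains. The basic obstruction is a loop in which an item $x$ moves back and forth past a worse item $w$ and a better item $v$.

**Lemma 1.** *Let $\triangleright$ be a convergent Kendall operator. Let $B$ be a chain on $V\setminus\{x\}$, with $w$ and $v$ in positions $s<t$. Take windows $[i,j]$ and $[i',j']$ with $i,i'\le s$ and $j,j'\ge t+1$. Define two chains, with the unmentioned items in the order of $B$:*

- *$\lambda$ has $x$ in position $i$ and $v$ in position $j$;*
- *$\rho$ has $w$ in position $i'$ and $x$ in position $j'$.*

*Suppose $\triangleright$ meets at $g$ on $[i,j]$ at $\lambda$, and at $h$ on $[i',j']$ at $\rho$. Then $s\le h<g\le t$ is impossible.*

*Proof.* Assume these inequalities. Call an item other than $v,x,w$ *bad* if its position in $B$ is at most $h$, and *good* otherwise. Choose a target that lists the good items, then $v,x,w$, then the bad items.

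Start at $\lambda$ and apply the correction $(v,x)$. Now $v$ and $x$ occupy positions $g$ and $g+1$. The items before them are the first $g-1$ items of $B$, which include $w$ and all bad items. Move $x$ down to $j'$ and then $v$ down to $t$, passing only good items. Move $w$ up to $i'$, passing only bad items. This gives $\rho$.

Apply the correction $(x,w)$. Now $x$ and $w$ occupy positions $h$ and $h+1$, exactly the bad items precede them, and $v$ is in position $t+1$. Move $x$ up to $i$ and then $w$ up to $s+1$, passing only bad items. Move $v$ down to $j$, passing only good items. We have returned truthfully to $\lambda$, contradicting convergence. ∎

**Lemma 2.** *Let $\triangleright$ be a convergent Kendall operator on $n\ge3$ items. Let $G(\pi)$ be the gap where it meets on $[1,n]$ at $\pi$.*

*(a) $G$ is invariant under shifts.*

*(b) Either $G$ is constant, or it takes only the values $1$ and $n-1$.*

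*(c) If $G$ is constantly $g$, then at every chain $\triangleright$ demotes on $[1,g+1]$ and promotes on $[g,n]$.*

*(d) If $\triangleright$ demotes on $[1,n]$ at $\pi$, it demotes on $[2,n]$ at $\pi$. If it promotes on $[1,n]$ at $\pi$, it promotes on $[1,n-1]$ at $\pi$.*

*Proof.* Each part applies Lemma 1. Both windows are $[1,n]$ unless stated otherwise.

(a) Taking $s=1$ and $t=n-1$ gives $G(xB)\le G(Bx)$ for every chain $xB$. After $n$ such shifts we are back at the start, so equality holds throughout.

(b) We may assume $n\ge4$. Suppose $\pi$ and $\pi'$ differ by an adjacent swap and $G(\pi)>G(\pi')$.

Shift them to the forms $xywNv$ and $xwyNv$, where $N$ is a possibly empty word. Take $B=ywNv$, so that $s=2$ and $t=n-1$. Then $\lambda$ is a shift of $\pi$ and $\rho$ is a shift of $\pi'$. Lemma 1 forces $G(\pi')=1$.

Next shift them to the forms $xwNyv$ and $xwNvy$, naming the items afresh. Take $B=wNvy$, so that $s=1$ and $t=n-2$. In the same way, Lemma 1 forces $G(\pi)=n-1$.

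Thus any value other than $1$ and $n-1$ is preserved by every adjacent swap. If such a value occurs, $G$ is constant.

(c) The first claim is trivial for $g=1$. Otherwise take $s=1$, $t=g$ and $[i',j']=[1,g+1]$. Every chain arises as $\rho$, and Lemma 1 forces $h=g$. The second claim is the mirror image.

(d) This is trivial for $n=3$. Otherwise write $\pi=Bx$, and take $s=2$, $t=n-1$ and $[i',j']=[2,n]$. Then $\rho=\pi$ and $\lambda=xB$. By (a), $G(\lambda)=n-1$, so Lemma 1 forces $h=n-1$. The second claim is the mirror image. ∎

Rotation operators need not be Kendall operators, as Example 1 shows. The convergent ones, however, are.

**Lemma 3.** *A convergent rotation operator promotes or demotes on every window, at every chain.*

*Proof.* Repeatedly correcting one window of length $m$ moves its content among its $m$ shifts, and so eventually gives a closed run. The corrections used are arcs of one directed cycle on the $m$ items, and any proper subset of these arcs is acyclic. Convergence therefore implies:

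$(*)$ The operator permutes the $m$ shifts in a single cycle of length $m$.

In particular, for $m=3$ it either promotes at all three shifts or demotes at all three.

Suppose that at some chain it turns $bM_2M_1a$ into $M_1abM_2$, with $M_1$ and $M_2$ both nonempty. Give the names $1,2,3,4$ to the first item of $M_2$, to $a$, to $b$, and to the last item of $M_1$, respectively. The result contains $4231$ consecutively. Freeze all its other items.

We claim that no run truthful for $1234$ leads from $4231$ to $3412$. Indeed, choose a target that lists $M_2,a,b,M_1$ in this order. From $3412$, move $b$ up past the items of $M_1$ that precede it. Then move each item of $M_2$ in turn up past the items of $M_1a$ that precede it. These truthful swaps restore $bM_2M_1a$, and would close a truthful run.

Promoting on the first three positions of $4231$ would give $3421$. Demoting on the last three would give $4312$. Both corrections are truthful, and both results lead to $3412$ by a truthful swap. The claim therefore forces the opposite choices:
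$$4231\xrightarrow{(3,4)}2341,\qquad 4231\xrightarrow{(1,2)}4123.\tag{2}$$
By the case $m=3$ of $(*)$, we also have
$$2341\xrightarrow{(4,2)}3421,\qquad 4123\xrightarrow{(3,1)}4312.$$

Now consider corrections on all four positions. By (2) and the claim, neither $2341$ nor $4123$ is sent to $3412$. Nor is $3412$ sent to either of them, since that would give one of the closed runs
$$3412\xrightarrow{(2,3)}2341\xrightarrow{(4,2)}3421\xrightarrow{(1,2)}3412,$$
$$3412\xrightarrow{(2,3)}4123\xrightarrow{(3,1)}4312\xrightarrow{(3,4)}3412,$$
and each has an acyclic set of corrections. So $1234$ is both the predecessor and the successor of $3412$, contradicting $(*)$ for $m=4$. ∎

On a long window, even the choice between promotion and demotion is rigid.

**Lemma 4.** *A convergent rotation operator on $n\ge6$ items either promotes on $[1,n]$ at every chain, or demotes on $[1,n]$ at every chain.*

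*Proof.* By Lemma 3, we may apply Lemma 2 to the operator and its restrictions. Let $\sigma=wNvx$ be a word of length three or four, and let $\sigma'=xwNv$. Let $Q$ list the other $k\ge2$ items. We show that demotion on $[1,n]$ at $\sigma Q$ implies demotion on $[1,n]$ at $\sigma'Q$.

Suppose instead that the operator demotes at $\sigma Q$ and promotes at $\sigma'Q$. For $0\le t\le k$, let $\alpha_t$ and $\beta_t$ be the shifts of these two chains that have $t$ items before $\sigma$ and $\sigma'$, respectively. Let $I_t$ be the window occupied by $\sigma$ in $\alpha_t$. By Lemma 2(a), the operator makes the same choice on $I_t$ at $\alpha_t$ and at $\beta_t$.

By Lemma 2(a) and repeated use of Lemma 2(d), this choice is promotion for $t=0$ and demotion for $t=k$. So there is a $t$ with promotion at $t$ and demotion at $t+1$. Writing $\alpha_{t+1}=qQ_1\sigma Q_2$, we obtain the closed run
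$$qQ_1\sigma Q_2\to Q_1\sigma Q_2q\to Q_1\sigma'Q_2q\to qQ_1\sigma'Q_2\to qQ_1\sigma Q_2.$$

Its corrections are $(y,q),(x,w),(q,z),(v,x)$, where $y$ is the last item of $\sigma Q_2$ and $z$ is the first item of $Q_1\sigma'$. Since $Q_1Q_2$ is nonempty, $y\ne z$. The corrections form two paths, $y\to q\to z$ and $v\to x\to w$, which share at most the item $x$. They are acyclic, a contradiction.

The set of chains with demotion on $[1,n]$ is thus closed under shifting the first three items, the first four items, or all items. The first two operations generate an adjacent swap, via $abcd\to cabd\to abdc$. Together with the third, they generate all permutations. Hence the set is empty or contains every chain. ∎

## 5 Characterizing Convergent Revision as Choice Over Gaps

A linear order on the gaps *induces* the Kendall operator that meets, on each window, at the window's highest-ranked gap. Gaps are the positions of the direct comparisons, so this is close in spirit to the rankings of Haret and Wallner. Here the existence of a ranking follows from convergence.

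**Theorem 1.** *A neutral minimal operator is convergent if and only if it is induced by a linear order on the gaps.*

*Proof.* ("$\Leftarrow$") Fix a target. Let $E_g$ be the sum of the target ranks of the first $g$ items of the current chain, with rank $1$ the best. A truthful correction $(a,b)$ that meets at $g$ replaces $b$ by $a$ among these items, so $E_g$ decreases. Every gap $h$ ranked above $g$ lies outside the window, so $E_h$ is unchanged. The vector of these sums, listed from the highest-ranked gap down, thus decreases lexicographically.

("$\Rightarrow$") We first show that the operator is a Kendall operator. Suppose that on some window $M_1$ is not a prefix of $M$. Call $b$ and the items of $M_1$ bad, and call $a$ and the items of $M_2$ good. Choose a target that prefers every good item to every bad one.

Let $p_1<\dots<p_k$ be the original positions of the bad items, counted within the window. Then $p_l\ge l$ for all $l$, and $p_k\ge k+1$ because $M_1$ is not a prefix. After the correction, the bad items occupy positions $1,\dots,k-1,k+1$. Moving them down past good items, starting with the last, restores the original pattern of good and bad positions. By neutrality this can be repeated forever, a contradiction.

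So the operator meets at a gap $\gamma(I)$ that depends only on the window $I$. If $\gamma(I)$ and $\gamma(J)$ are both gaps of both windows, they are equal. Otherwise, say $\gamma(J)<\gamma(I)$, Lemma 1 is violated with $s=\gamma(J)$ and $t=\gamma(I)$.

Hence every window containing the gap $g=\gamma([1,n])$ meets at $g$. Every other window lies in $[1,g]$ or $[g+1,n]$. Rank $g$ first, and continue recursively in these two intervals. ∎

## 6 Lower Bounds for Iterated Revision

We now turn the structure of Section 4 into long runs, without assuming neutrality. The idea is that repeated demotion or promotion turns one misplaced item into many, each of which gives a smaller instance of the same problem. Averaging over targets handles the dependence of these instances on the frozen items.

Consider a convergent Kendall operator $F$ on $m$ items. For a target $\tau$ and $1\le k<m$, let $\ell_k(\tau)$ be the length of a longest truthful run from
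$$R_k(\tau)=\tau_{k+1}\cdots\tau_m\,\tau_1\cdots\tau_k.$$
Such a run ends at $\tau$. With $\tau$ uniformly random, put
$$U(F)=\mathbb E\,\ell_1,\qquad D(F)=\mathbb E\,\ell_{m-1}.$$
These measure how long it can take to bring the best item up from the bottom, and the worst item down from the top. Both lie between $1$ and $T(F)$. For a window $I$, let $U_I$ and $D_I$ be the averages of $U$ and $D$ over all restrictions of $F$ to $I$.

**Lemma 5.** *Let $F$ be a convergent Kendall operator on $m\ge3$ items.*

*(a) $U(F)\ge U_I$ and $D(F)\ge D_I$ for every window $I$.*

*(b) For $1\le r<m$,*
$$\mathbb E\,\ell_r\ge\sum_{i=1}^rU_{[i,m-r+i]},\qquad \mathbb E\,\ell_{m-r}\ge\sum_{i=1}^rD_{[i,m-r+i]}.$$

*(c) If $F$ demotes on $[1,m]$ at $\tau$, then $\ell_1(\tau)\ge\ell_k(\tau)$ for all $k$. If it promotes there, then $\ell_{m-1}(\tau)\ge\ell_k(\tau)$ for all $k$.*

*Proof.* By mirror symmetry, it suffices to prove the first claim of each part.

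(a) From $R_1(\tau)$, swap $\tau_1$ up to the last position of $I$. The content of $I$ is now in target order, except that its best item is last. Perform a longest truthful run inside $I$.

The resulting chain is obtained from $\tau$ by a fixed permutation of positions, so it is uniformly random. Its part outside $I$ determines the restriction used, and its part inside $I$ is the target of that restriction. The expected length of the run inside $I$ is therefore $U_I$.

(b) From $R_r(\tau)$, bring up $\tau_1,\dots,\tau_r$ in turn. Before phase $i$ the chain is
$$\tau_1\cdots\tau_{i-1}\;[\,\tau_{r+1}\cdots\tau_m\,\tau_i\,]\;\tau_{i+1}\cdots\tau_r.$$
Perform a longest truthful run inside the bracketed window, which is $[i,m-r+i]$. As in (a), its expected length is $U_{[i,m-r+i]}$. Now sum over the phases.

(c) By Lemma 2(a), $F$ demotes at every shift of $\tau$. For $k<m-1$, the truthful correction $(\tau_k,\tau_{k+1})$ therefore takes $R_k(\tau)$ to $R_{k+1}(\tau)$. ∎

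**Theorem 2.** *Let $\triangleright$ be a Kendall operator, or a neutral minimal operator, on $n$ items. If $t\ge0$ is an integer with $n\ge(t+1)2^{t+1}$, then*
$$T(\triangleright)\ge2^{t(t-1)/2}.$$
*In particular, $T(\triangleright)\ge n^{\frac12\log n-O(\log\log n)}$.*

*Proof.* We may assume convergence. By Theorem 1, it then suffices to consider Kendall operators. Let $S(n)$ be the minimum of $U(F)+D(F)$ over convergent Kendall operators on $n$ items. We have $S(2)=2$, and $S$ is nondecreasing by Lemma 5(a). We claim that
$$S(n)\ge\frac r2\,S(k)\qquad\text{if }k\ge2,\ r\ge1\text{ and }n\ge2(k+r).\tag{3}$$

Take such an operator $F$. By Lemma 2(b) and (c), there is a window $K$ of length $m\ge n/2$ on which $F$ promotes or demotes at every chain. It is either $[1,n]$ or the longer of $[1,g+1]$ and $[g,n]$.

For any restriction $F'$ to $K$ and any target, Lemma 5(c) gives
$$\ell_1+\ell_{m-1}\ge\tfrac12(\ell_r+\ell_{m-r}).$$
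Taking expectations and applying Lemma 5(b), we get
$$U(F')+D(F')\ge\frac r2\,S(m-r+1)\ge\frac r2\,S(k).$$
Averaging over $F'$ and applying Lemma 5(a) proves (3).

Put $n_t=(t+1)2^{t+1}$. Then $n_0=2$ and $n_{t+1}=2(n_t+2^{t+1})$, so (3) gives $S(n_{t+1})\ge2^tS(n_t)$. Hence $S(n_t)\ge2\cdot2^{t(t-1)/2}$, and the first bound follows from $T(\triangleright)\ge S(n)/2$. The largest admissible $t$ is $\log n-\log\log n+O(1)$, which gives the second. ∎

A convergent rotation operator promotes or demotes on every window, so for these operators we never need to discard half of the positions. We can instead shorten the window by one position and nearly double the cost. A substantial loss occurs only when the operator switches between promotion and demotion, and we show that such switches are rare.

**Theorem 3.** *Every rotation operator on $n\ge6$ items satisfies*
$$T(\triangleright)\ge2^{n-8}\,n^{-\sqrt n}.$$
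*In particular, this holds for every assignment of linear orders to direct comparisons in the procedure of Section 3.*

*Proof.* Assume convergence. By Lemma 3, $\triangleright$ is a Kendall operator. For a chain $\pi$ and a window $I$ of length at least six, consider the restriction that freezes the items of $\pi$ outside $I$. By Lemma 4, it always demotes on $I$ or always promotes on $I$. Call this the *type* of $I$ at $\pi$.

Let $W(\pi,I)$ be the value $U$ of this restriction if the type is demotion, and its value $D$ otherwise. Both the type and $W(\pi,I)$ depend only on the part of $\pi$ outside $I$.

*Step 1: shortening a window.* Let $|I|=m\ge7$. Obtain $I^-$ and $I^+$ by deleting the last and the first position of $I$, respectively. In the restriction to $I$, Lemma 5(c) shows that $W(\pi,I)$ is at least $\mathbb E\,\ell_2$ and at least $\mathbb E\,\ell_{m-2}$. By Lemma 5(b), it is therefore at least each of
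$$U_{I^-}+U_{I^+}\qquad\text{and}\qquad D_{I^-}+D_{I^+},$$
with the averages taken inside this restriction.

Put $\varepsilon=1/n$. Combine these two bounds with weights $1-\varepsilon$ and $\varepsilon$ if the type of $I$ is demotion, and with the opposite weights otherwise. Dropping nonnegative terms gives, for uniformly random $\pi$,
$$W(\pi,I)\ge\sum_{J\in\{I^-,I^+\}}\mathbb E\big[\,c(\pi,I,J)\,W(\pi,J)\;\big|\;\pi\text{ outside }I\,\big].\tag{4}$$
Here $c(\pi,I,J)$ is $1-\varepsilon$ if $I$ and $J$ have the same type at $\pi$, and $\varepsilon$ otherwise.

*Step 2: iterating.* Let $I_0=[1,n]$. For $0\le t<n-6$, choose $I_{t+1}\in\{I_t^-,I_t^+\}$ by a fair coin, independently of $\pi$ and the other coins. Let $X$ count the steps at which the type changes.

Given the coins, the factors $c$ from the first $t$ steps depend only on the part of $\pi$ outside $I_t$. We may therefore apply (4) repeatedly. Using $W\ge1$ at the last window, and then Jensen's inequality, we get
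$$T(\triangleright)\ge W(\pi,I_0)\ge2^{n-6}(1-\varepsilon)^{n-6}\,\mathbb E[\varepsilon^X]\ge2^{n-8}\,n^{-\mathbb EX}.\tag{5}$$

*Step 3: counting changes of type.* Fix $\pi$ and $t$, and put $m=n-t$. List the windows of lengths $m-1$ and $m$ as
$$[1,m-1],\ [1,m],\ [2,m],\ [2,m+1],\ \dots,\ [n-m+2,n].$$
By Lemma 2(d), a window of demotion type in this list is followed by another of that type. So at most one consecutive pair has different types.

The windows $I_t$ and $I_{t+1}$ are consecutive in the list. The number of first positions deleted in $t$ steps is binomially distributed. Hence they form any specified pair with probability at most
$$\frac12\cdot2^{-t}\binom t{\lfloor t/2\rfloor}\le\frac1{2\sqrt{t+1}}.$$
Summing over $t$ gives $\mathbb EX\le\sqrt n$, and (5) completes the proof. ∎

For convergent operators, both proofs bound $\max(U,D)$ from below. The long runs thus exist on average over targets, and start from a chain that is correct except for one item.

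## 7 Concrete Operators

The lexicographic operator $\triangleright^{\mathrm{lex}}$ of Haret and Wallner values earlier direct comparisons more. It gives up the last direct comparison of the window, and so always promotes.

**Proposition 2.** $T(\triangleright^{\mathrm{lex}})\le2^n-n-1$.

*Proof.* Let $e(x)$ count the items that follow $x$ in the current chain but precede it in the target. The potential $\sum_x(2^{e(x)}-1)$ lies between $0$ and $\sum_{k=0}^{n-1}(2^k-1)=2^n-n-1$.

Consider a truthful promotion $bMa\to abM$, with $e(b)=k$ beforehand. Afterwards $e(b)=k-1$ and $e(a)\le k-1$, and no other count has increased. The term of $b$ falls by $2^{k-1}$, while that of $a$ rises by at most $2^{k-1}-1$. So the potential decreases. ∎

Together with Theorem 3, this shows that the lexicographic ranking already has the best exponential rate among strict rankings of direct comparisons.

To do better, split $[1,n]$ into two halves whose lengths differ by at most one, and continue recursively down to single positions. This gives a binary tree of intervals, with the root at depth $0$. Each gap splits exactly one interval, and we give it the depth of that interval. Every window has a unique gap of least depth. The *bisection operator* $\triangleright^{\mathrm{bis}}$ is the neutral Kendall operator that meets at this gap.

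**Example 2.** For $n=4$, gap $2$ has depth $0$. Given $3142$ and the correction $(2,3)$, as in Example 1, the bisection operator puts $2$ and $3$ in the middle and returns $1234$. The lexicographic operator returns $2314$.

**Theorem 4.** *The bisection operator is obtained by greedy addition from a ranking of all comparisons. With $L=\lceil\log n\rceil$, it satisfies*
$$T(\triangleright^{\mathrm{bis}})\le3n^2\,2^{L(L+1)/2}=n^{\frac12\log n+O(1)}.$$

*Proof.* Rank each comparison $(\pi_p,\pi_q)$ by the least depth of a gap of $[p,q]$. Smaller depth is better, and ties are broken arbitrarily.

Consider a correction $(a,b)$, and let $\rho=P\,M_1abM_2\,S$ be the bisection result. For $x\in M_1$, the comparison $(x,a)$ spans the meeting gap and $(b,x)$ does not. So the reversed comparison $(b,x)$ forms a cycle with $(a,b)$ and the strictly better, retained comparison $(x,a)$. The case $x\in M_2$ is symmetric, and $(b,a)$ conflicts with the correction itself. By induction along the ranking, greedy addition accepts exactly the comparisons of $\pi\cap\rho$, and so returns $\rho$.

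For the bound, fix a truthful run. For an interval $J$ that is split in the tree, let $N_J$ count the pairs of items, one in each half of $J$, that are ordered against the target. Let $\Phi_d$ be the sum of $N_J$ over such intervals of depth $d$. Then $0\le\Phi_d\le n^2$, and each of these intervals has length at most $2^{L-d}$.

Suppose a correction $(a,b)$ meets at the gap splitting $J$, which has depth $d$. Its window lies inside $J$, and it has three effects.

1. *$N_J$ decreases.* Up to a constant, $N_J$ is the sum of the target ranks, within $J$, of the items in its first half. In that half, $b$ is replaced by the better item $a$.
2. *$N_{J'}$ is unchanged if $J'\not\subseteq J$.* The halves of such an interval keep their sets of items.
3. *$N_{J'}$ increases by at most $|J'|$ if $J'\subsetneq J$.* The word in each half of $J$ loses one letter and gains one at an end. So the set of items in each half of $J'$ changes by at most one replacement.

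Thus $\Phi_d$ decreases, each $\Phi_e$ with $e<d$ is unchanged, and each $\Phi_e$ with $e>d$ increases by at most $|J|\le2^{L-d}$. If $k_e$ is the number of corrections meeting at depth $e$, it follows that
$$k_e\le A_e,\qquad\text{where }A_e=n^2+\sum_{d<e}2^{L-d}k_d.$$
Hence $A_{e+1}\le(1+2^{L-e})A_e$. The length of the run is at most
$$A_L\le n^2\prod_{l=1}^L(1+2^l)\le3n^2\,2^{L(L+1)/2},$$
since $\prod_{l\ge1}(1+2^{-l})<3$. ∎

Finally, the lower bounds need both minimality and determinism.

**Proposition 3.** *The operator that exchanges $a$ and $b$ needs at most $\binom n2$ truthful corrections. An agent that promotes or demotes according to a fair coin, tossed after each correction, needs at most $\binom n2$ in expectation.*

*Proof.* Count the pairs ordered against the target. Each revision of $bMa$ repairs the pair $\{a,b\}$. For $x\in M$, promotion reverses $(x,a)$, demotion reverses $(b,x)$, and the exchange reverses both. At least one of these two comparisons is false, since together they imply $(b,a)$. Reversing both therefore does not increase the count.

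So the count falls by at least one under the exchange, and by at least one in conditional expectation under the coin toss. It starts at no more than $\binom n2$ and is never negative. ∎

## 8 Conclusion

We have determined the leading term of the exponent in the number of corrections needed by three classes of deterministic, memoryless revision operators. Strict rankings of direct comparisons cannot improve on the rate $2^n$. Ranking all comparisons brings the cost down to $n^{(1/2+o(1))\log n}$, and no Kendall operator or neutral minimal operator does better.

One class is not covered by our lower bounds: minimal operators that are neither neutral, Kendall nor rotation operators. These can arise from rankings of all comparisons that depend on the names of the items, and we do not know whether one of them converges in polynomially many steps. Our upper bounds, for their part, concern corrections that consist of a single comparison. The lower bounds persist if the source may also supply larger parts of the target, but we have not determined the optimum in that setting.
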